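\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\ee}{\mathrm e}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Exc}{\mathrm{Exc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pfstep}[1]{\par\medskip\noindent\textbf{#1}\par\smallskip}

\title{Minimax Excess Miscoverage for Online Aggregation\\ of Conformal Prediction Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online conformal methods often have to choose among $K$ candidate prediction sets, keeping the chosen set small without losing coverage. For sets of size at most $G$, the OLCP-Hedge algorithm of Lai and Raskutti has size regret $O(G\sqrt{T\ln K})$ and cumulative excess miscoverage $O(\sqrt{T\ln K}\ln T)$, provided that some mixture of the candidates is feasible on every round. We determine the optimal trade-off between these quantities. Allow regret $R$ against all mixtures whose own excess miscoverage is at most $S$, and put $L=1+\ln(GT/R)$. The minimax excess miscoverage is then of order
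\[
\min\Bigl\{T,\ LS+\sqrt{LT\ln(1+KL/T)}\Bigr\}.
\]
For $S=0$, this gives constant regret together with excess miscoverage $O(\sqrt K\ln T)$. When the candidates are nested, as in localized conformal prediction, a better trade-off is possible, and we determine it at every regret level from $G\sqrt{T\ln K}$ to a constant fraction of $GT$. The lower bounds hold once $K\gtrsim\ln^2(2L)$ and match the upper bounds up to factors that depend only on the target level.
\end{abstract}

\section{Introduction}

A sequential prediction set is useful only if it covers the response at the target rate $1-\alpha$ and is also small. Both properties depend on tuning choices that are hard to make in advance. In Online Localized Conformal Prediction (OLCP), introduced by Lai and Raskutti \cite{lai}, the main choice is a localization bandwidth. Their algorithm OLCP-Hedge runs $K$ bandwidths as experts and samples one on each round. Suppose that sizes are bounded by $G$ and that some fixed mixture of experts has miscoverage at most $\alpha$ on every round. Their main theorem bounds the size regret by $O(G\sqrt{T\ln K})$ and, after sizes are normalized, the cumulative excess miscoverage by $O(\sqrt{T\ln K}\ln T)$.

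That theorem comes from a general reduction for constrained online convex optimization, and it has no matching lower bound. The reduction leaves two features of the problem unused. The candidate sets are available before one of them is selected. In OLCP they are also nested, because all experts threshold the same score. Moreover, the feasibility assumption fails as soon as all experts miss on a single round.

We propose \emph{OLCP-Epoch}, which puts a price on miscoverage and doubles the price whenever a fixed allowance has been used. Its subroutine is derived from a new inequality for martingales in the simplex. We contribute the following.
\begin{itemize}
\item For arbitrary expert pools, we find the minimax excess miscoverage jointly in the horizon, the number of experts, the regret and the infeasibility of the comparator, with no logarithmic gap (Theorem~\ref{thm:general}). Both bounds of \cite{lai} improve, under a weaker assumption. The miscoverage bound also holds at regret $3G\sqrt{T\ln K}$ without looking at the current sets.
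\item For nested pools, we find a second, smaller minimax rate (Theorem~\ref{thm:nested}). It can be polynomially below the lower bound for arbitrary pools, so no general result on constrained learning over the simplex can yield it.
\item The optimal subroutine solves a linear program of exponential size. We also give a version that costs $O(K\ln K)$ per round, improves on OLCP-Hedge, and is optimal for large pools (Proposition~\ref{prop:fast}).
\end{itemize}
Table~\ref{tab:rates} shows some special cases.

\begin{table}[h]
\centering
\caption{Cumulative excess miscoverage when a uniformly feasible mixture exists. The lower bounds assume $K\ge C_\alpha(\ln\ln T)^2$.}
\label{tab:rates}
\small
\begin{tabular}{llll}
\toprule
& Size regret $R$ & $K\le\sqrt T$ & $K=T^2$\\
\midrule
OLCP-Hedge \cite{lai} & $O(G\sqrt{T\ln K})$ & $O(\sqrt{T\ln K}\ln T)$ & $O(\sqrt T\ln^{3/2}T)$\\
Arbitrary pools & any value in $[G/T,\,GT^{2/3}]$ & $\Theta(\sqrt K\ln T)$ & $\Theta(\sqrt T\ln T)$\\
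Nested pools & $G\sqrt{T\ln K}$ & $\Theta(\sqrt K\ln T)$ & $\Theta(\sqrt{T\ln T})$\\
Nested pools & $GT^{2/3}$ & $\Theta(\sqrt K\ln T)$ & $\Theta(T^{1/3}\ln T)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem setup and related work}

Fix $\alpha\in(0,1)$ and integers $K,T\ge2$. On round $t$, expert $i\in[K]$ proposes a set $C_{t,i}$ of size $\omega_{t,i}\ge0$. An \emph{aggregator} chooses $p_t$ in the probability simplex $\Delta_K$, draws $I_t\sim p_t$, and outputs $C_{t,I_t}$. The response $Y_t$ then reveals the error vector $e_t\in\{0,1\}^K$, where $e_{t,i}=\mathbf 1\{Y_t\notin C_{t,i}\}$. As in \cite{lai}, put $g_t(p)=\ip{e_t}{p}-\alpha$. The size regret and the cumulative excess miscoverage are
\[
\Reg_T(u)=\sum_{t=1}^T\ip{\omega_t}{p_t-u},
\qquad
\Exc_T=\sum_{t=1}^T(g_t(p_t))_+=\sum_{t=1}^T\bigl(\E_{I_t\sim p_t}[e_{t,I_t}]-\alpha\bigr)_+ .
\]
The data sequence is arbitrary, and $p_t$ is a deterministic function of the data observed so far.

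The current sets do not depend on $Y_t$, so by default they are \emph{visible} when $p_t$ is chosen. We also treat \emph{hidden} sets, where $p_t$ depends on earlier rounds only, as in OLCP-Hedge. A pool is \emph{nested} if on each round its sets are totally ordered by inclusion. The order may change between rounds.

We write $C$ for absolute constants and $c_\alpha,C_\alpha$ for positive constants that depend only on $\alpha$. The symbol $\gtrsim$ hides a factor $c_\alpha$, and $\ee$ is Euler's number.

\paragraph{OLCP and OLCP-Hedge.}
An OLCP expert outputs $\{y:s(X_t,y)\le\hat q_{t,i}\}$. Here $s$ is a common score and $\hat q_{t,i}$ is a localized quantile \cite{guan} whose level is updated as in adaptive conformal inference \cite{gibbs}. OLCP pools are therefore nested. For $G\ge1$ and any $u$ with $g_t(u)\le0$ for all $t$, Theorem~3.2 of \cite{lai} gives
\[
\Reg_T(u)\le4G\sqrt{2(4+\ln K)T},\qquad
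\Exc_T\le4G\sqrt{2(4+\ln K)T}\,\ln\bigl(2+(2+\tfrac{\sqrt2}2)T\bigr).
\]

\paragraph{Constrained online convex optimization (COCO).}
Sinha and Vaze \cite{sv24} obtained $O(\sqrt T)$ regret and $O(\sqrt T\ln T)$ violation, with an $\Omega(\sqrt T)$ lower bound in dimension at least $T$. Our doubling price is a discrete form of their exponential Lyapunov weight. The violation was later reduced to $O(\sqrt T)$ \cite{selfcontr}, and to $O(T^{1/3})$ in the plane \cite{bmv1}. A lower bound for the algorithm behind these two results is in \cite{bmv2}. These bounds are Euclidean, and our constraints have Euclidean Lipschitz constant up to $\sqrt K$.

In \cite{sv25}, regret $O(\sqrt{T\ln K}+T^b)$ is traded for violation $O(T^{1-b}\ln K\ln T)$, against a single expert that never violates. Competing with feasible mixtures through their general result costs a factor $K$ in the violation. Sarkar and Chakrabartty \cite{sc} obtain polynomial dimension dependence from nested convex body chasing, and they ask for the best joint dependence on dimension, regret and violation. Theorem~\ref{thm:general} answers this question for expert aggregation.

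\paragraph{Infeasible comparators.}
Sublinear regret and violation are incompatible against comparators that are feasible only on average \cite{mannor,yeh}. Comparators with a known violation budget $S$ appear in \cite{sms}, where the violation is $O((S+\sqrt T)\ln T)$. A related mistake budget is used for conformal risk control in \cite{yeh}. Logarithmic lower bounds for budget problems, built from phases of increasing stakes, go back at least to \cite{immorlica}, and we use such phases too.

\paragraph{Other related work.}
Without a size objective, our problem is a cutting-plane game, close to nested convex body chasing \cite{bklls,chasing} and online inverse optimization. Horizon-free bounds are known there, including the optimal Euclidean rate $O(\sqrt d)$ for inverse optimization \cite{sakaue,gupta}; see \cite{sakaue2} for other domains. Our subject is the joint control of two objectives. The expression $\sqrt{n\ln(1+K/n)}$, which appears here with $n=T/L$, is familiar from Spencer's theorem \cite{spencer} and from the offline shattering dimension of $\ell_1$ classes \cite{ms}.

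\section{Methods}

\subsection{Aggregation at a fixed price}

We first fix a price $\lambda$ for each unit of excess miscoverage above a tolerance $\tau$. Define
\[
B(\tau)=\min\Bigl\{570\sqrt K,\ \frac{80}{\tau}\bigl(4+\ln(1+K\tau^2)\bigr)\Bigr\},\qquad B(0)=570\sqrt K .
\]
Let $R_0=0$ for visible sets and $R_0=G\sqrt{T\ln K/2}$ for hidden sets.

\begin{proposition}[Fixed-price subroutine]\label{prop:price}
Let $\lambda>0$ and $\tau\in[0,1]$, and suppose that the size vectors lie in a known finite set $\Omega\subset[0,G]^K$ containing $0$. There is a deterministic rule whose outputs $q_t\in\Delta_K$ satisfy, for every sequence, every $n\le T$ and every $u\in\Delta_K$,
\begin{equation}\label{eq:price}
\sum_{t=1}^n\ip{\omega_t}{q_t-u}+\lambda\sum_{t=1}^n(g_t(q_t)-\tau)_+
\le R_0+\lambda\Bigl(B(\tau)+28\sum_{t=1}^n(g_t(u))_+\Bigr).
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:price}. Minimax duality lets us assume that the data have a known law, and we then play the posterior mean of the best comparator. This route follows \cite{abernethy,russo,bdkp}. The new step is to bound the miscoverage of the posterior mean. Large violations reveal information about a sparse random approximation of the comparator. Small violations each remove a constant fraction of a log-concave measure.

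\subsection{OLCP-Epoch: aggregation with a doubling price}

\paragraph{Assumptions.}
The parameters $T$, $G$ and $S$ are known to the aggregator.
\begin{itemize}
\item \textbf{Assumption A (bounded sizes).} For all $t$, $\omega_t\in[0,G]^K$.
\item \textbf{Assumption B$_S$ (comparator with a budget).} The set
\[
\mathcal U_S=\Bigl\{u\in\Delta_K:\sum_{t=1}^T(g_t(u))_+\le S\Bigr\}
\]
is nonempty. The case $S=0$ is Assumption B of \cite{lai}.
\end{itemize}
An aggregator \emph{has regret $R$} on a class of pools if $\Reg_T(u)\le R$ for every sequence in the class that satisfies these assumptions and every $u\in\mathcal U_S$. Throughout,
\[
0<R\le GT,\qquad \rho=\frac R{GT},\qquad L=1+\ln\frac1\rho .
\]

\paragraph{Epochs.}
By \eqref{eq:price}, a subroutine that has miscovered a lot has also produced smaller sets than every comparator in $\mathcal U_S$. The saving pays for a restart at twice the price. Savings cannot exceed $GT$, so there are $O(L)$ restarts. In a nested pool, the saving also pays for moving probability to the largest set. This allows a larger tolerance in each successive epoch.

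\begin{algorithm}[h]
\caption{OLCP-Epoch}\label{alg:epoch}
\begin{algorithmic}[1]
\Require regret target $R$, budget $S$, tolerances $(\tau_j)_{j\ge0}$, shifts $(\delta_j)_{j\ge0}$
\State Put $B_j=B(\tau_j)+28S$ and $\lambda_j=2^jR/(3B_j)$
\State Set $j=0$ and $V=0$, and start the subroutine with $(\lambda_0,\tau_0)$
\For{$t=1,\dots,T$}
\State Get $q_t$ from the subroutine, which sees sizes rounded down to multiples of $R/(3T)$
\State Form $p_t$ from $q_t$ by moving mass $\delta_j$ to the largest set, taking from the smallest sets first
\State Draw $I_t\sim p_t$ and output $C_{t,I_t}$
\State Observe $e_t$, pass it to the subroutine, and add $(g_t(q_t)-\tau_j)_+$ to $V$
\If{$V\ge4B_j$}
\State Increase $j$ by one, set $V=0$, and restart the subroutine with $(\lambda_j,\tau_j)$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Guarantees.}
For arbitrary pools we take $\delta_j=0$, so that $p_t=q_t$, and
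\begin{equation}\label{eq:tau}
\tau_j=\tau=\begin{cases}0,&KL\le T,\\ \min\bigl\{1,\sqrt{(L/T)\ln(1+KL/T)}\bigr\},&KL>T.\end{cases}
\end{equation}

\begin{theorem}[Minimax excess miscoverage for arbitrary pools]\label{thm:general}
Let
\[
\mathcal E=\min\Bigl\{T,\ LS+\sqrt{LT\ln(1+KL/T)}\Bigr\}.
\]
\begin{enumerate}
\item[(a)] Under Assumptions A and B$_S$, Algorithm~\ref{alg:epoch} with the parameters above has regret $R$ and satisfies $\Exc_T\le C\mathcal E$. If $R\ge3G\sqrt{T\ln K}$, the same holds with hidden sets.
\item[(b)] Suppose that $\rho\le c_\alpha$ and $K\ge C_\alpha\ln^2(2L)$. Every aggregator with regret $R$, even with visible sets, has $\Exc_T\ge c_\alpha\mathcal E$ on some sequence satisfying Assumptions A and B$_S$.
\end{enumerate}
\end{theorem}

For nested pools with visible sets we take $\delta_j=\tau_j=\min\{1,2^j\rho/3\}$.

\begin{theorem}[Minimax excess miscoverage for nested pools]\label{thm:nested}
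Let $\mathcal E_{\rm nest}=\min\{T,\,LS+\Psi\}$, where
\[
\Psi=\begin{cases}\sqrt K\,\ln\bigl(\ee/(\rho\sqrt K)\bigr),&\rho\le1/\sqrt K,\\ \rho^{-1}\ln(\ee K\rho^2),&\rho>1/\sqrt K.\end{cases}
\]
\begin{enumerate}
\item[(a)] On nested pools, under Assumptions A and B$_S$, Algorithm~\ref{alg:epoch} with the parameters above has regret $R$ and satisfies $\Exc_T\le C\mathcal E_{\rm nest}$.
\item[(b)] Suppose that $\rho\le c_\alpha$ and $K\ge C_\alpha\ln^2(2L)$, and that $R\ge G\sqrt{T\ln K}$ or $T\ge KL$. Every aggregator with regret $R$ on nested pools has $\Exc_T\ge c_\alpha\mathcal E_{\rm nest}$ on some sequence of concentric intervals satisfying Assumptions A and B$_S$.
\end{enumerate}
\end{theorem}

The upper bounds are proved in Appendix~\ref{app:upper} and the lower bounds in Appendix~\ref{app:lower}.

\paragraph{Remark on the lower bounds.}
For $R\ge G$, the condition on $K$ asks only for about $(\ln\ln T)^2$ experts. Some condition is necessary. When $S=0$, one can play the smallest-size mixture that satisfies all past constraints. This rule has nonpositive regret and violates each of the $2^K$ possible constraints at most once.

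The lower bounds extend, in expectation, to rules that choose $p_t$ at random. One applies them to the mean of $p_t$ given the data, since regret is linear and excess miscoverage is convex.

\paragraph{Remark on computation.}
Algorithm~\ref{alg:epoch} uses its subroutine only through \eqref{eq:price}. Exponential weights can be substituted at some cost in the dependence on $K$, as Appendix~\ref{app:fast} shows.

\begin{proposition}[A fast subroutine]\label{prop:fast}
With visible sets and $\tau>0$, an exponential-weights rule satisfies \eqref{eq:price} with $\ln K/(8\tau)$ in place of $B(\tau)$. With this rule, Algorithm~\ref{alg:epoch} uses $O(K\ln K)$ operations per round, has regret $R$, and can be tuned so that
\[
\Exc_T\le C\bigl(LS+\sqrt{LT\ln K}\bigr)\ \text{ on arbitrary pools},\qquad
\Exc_T\le C\Bigl(LS+\frac{GT\ln K}{R}\Bigr)\ \text{ on nested pools}.
\]
\end{proposition}

Capped at $T$, these bounds are of order $\mathcal E$ when $K\ge T^2$ and of order $\mathcal E_{\rm nest}$ when $K\ge\rho^{-3}$, respectively. For OLCP pools with $S=0$, the second bound removes the factor $\ln T$ from the guarantee of \cite{lai} at the same regret.

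\section{Conclusion and future work}

We have determined how much excess miscoverage is needed for a given size regret, for arbitrary pools and for nested pools. The results are theoretical, and we report no experiments. We do not know whether the sharp rates can be attained in polynomial time for every $K$, and we have not optimized the dependence on $\alpha$. The budget $S$ must be known. The guarantee is informative only when $LS=o(T)$, which excludes pools whose experts all miss on a constant fraction of rounds; on such pools every aggregator has linear $\Exc_T$. Finally, the lower bounds concern aggregators that select one expert's set, and they range over all pools in the stated classes. Using the particular dynamics of OLCP thresholds, or forming new sets, may give more.

\appendix

\section{Proof of Proposition~\ref{prop:price}}\label{app:price}

We use two known facts. The first is Gr\"unbaum's inequality: a log-concave probability density on $\mathbb R^K$ gives mass at least $1/\ee$ to every closed halfspace containing its mean \cite[Lemma 5.12]{lv}. For the second, let $(P_t)$ be a martingale of distributions on a set of $N$ points. Then $\E\,\KL(P_t\|P_{t-1})=\E H(P_{t-1})-\E H(P_t)$, where $H$ is entropy, and so
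\begin{equation}\label{eq:info}
\E\sum_t\KL(P_t\|P_{t-1})\le\ln N .
\end{equation}

\begin{lemma}[Miscoverage of the posterior mean]\label{lem:mart}
Let $\F_0\subseteq\dots\subseteq\F_T$ be a filtration on a finite probability space. Let $e_t\in\{0,1\}^K$ be $\F_t$-measurable and $U\in\Delta_K$ be $\F_T$-measurable. Put
\[
M_t=\E[U\mid\F_t],\qquad v_t=(g_t(M_{t-1}))_+,\qquad \Sigma=\E\sum_{t=1}^T(g_t(U))_+ .
\]
Then $\E\sum_{t=1}^T(v_t-\tau)_+\le B(\tau)+28\Sigma$ for every $\tau\in[0,1]$.
\end{lemma}

\begin{proof}
We treat large and small violations separately.

\pfstep{Step 1: Large violations.}
We show that for $\epsilon\in(0,1]$,
\begin{equation}\label{eq:large}
\E\sum_t(v_t-2\epsilon)_+\le\frac{40}\epsilon\bigl(4+\ln(1+K\epsilon^2)\bigr)+6\Sigma .
\end{equation}
Let $\pi_t$ be the conditional law of $U$ given $\F_t$. Fix an outcome, so that $g_t$ is a fixed affine function and $\pi_{t-1},\pi_t$ are fixed measures. By Jensen's inequality,
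\begin{equation}\label{eq:layer}
(v_t-\epsilon)_+\le\int_\epsilon^1\pi_{t-1}\{g_t>r\}\,dr .
\end{equation}
For $r\in[\epsilon,1]$ put $m(r)=\lceil9r^{-2}\ln(\ee r/\epsilon)\rceil$. Following Maurey's empirical method \cite{pisier}, draw $u\sim\pi_t$, draw $m(r)$ independent indices from $u$, and let $P_t^r$ be the law of their empirical distribution $\hat u\in\Delta_K$. Then $(P^r_t)_t$ is a martingale of distributions on $\binom{K+m(r)-1}{m(r)}$ points.

By Hoeffding's inequality, each of the events $\pm(g_t(\hat u)-g_t(u))\ge r/3$ has probability at most $\delta(r)=(\epsilon/(\ee r))^2$ given $u$. Hence the set $A=\{g_t>2r/3\}$ satisfies
\[
P^r_{t-1}(A)\ge\pi_{t-1}\{g_t>r\}-\delta(r),\qquad P^r_t(A)\le\pi_t\{g_t>r/3\}+\delta(r).
\]
The variational inequality $\KL(P\|P')\ge\E_Pf-\ln\E_{P'}\ee^f$ with $f=-\mathbf 1_A$ gives $\KL(P\|P')\ge P'(A)/2-P(A)$. Therefore
\[
\pi_{t-1}\{g_t>r\}\le2\KL(P^r_t\|P^r_{t-1})+2\pi_t\{g_t>r/3\}+3\delta(r).
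\]
Insert this in \eqref{eq:layer}. Since $\int_\epsilon^13\delta(r)\,dr\le\epsilon$ and $g_t$ is $\F_t$-measurable,
\[
(v_t-2\epsilon)_+\le2\int_\epsilon^1\KL(P^r_t\|P^r_{t-1})\,dr+6\,\E[(g_t(U))_+\mid\F_t].
\]
Now sum over $t$ and take expectations. We use \eqref{eq:info}, the bound $\ln\binom{K+m-1}m\le m(1+\ln(1+K/m))$, and $r^{-2}\le m(r)\le10r^{-2}\ln(\ee r/\epsilon)$. After the substitution $r=\epsilon s$, the integral terms contribute at most
\[
\frac{20}\epsilon\int_1^\infty\frac{(1+\ln s)\bigl(1+\ln(1+K\epsilon^2)+2\ln s\bigr)}{s^2}\,ds
=\frac{40}\epsilon\bigl(4+\ln(1+K\epsilon^2)\bigr).
\]
This proves \eqref{eq:large}.

\pfstep{Step 2: Small violations at one scale.}
Fix an integer $j\ge0$, and put
\[
\epsilon=2^{1-j}/\sqrt K,\qquad \mathcal T_j=\{t:\epsilon<v_t\le2\epsilon\},\qquad \Sigma_j=\E\sum_{t\in\mathcal T_j}(g_t(U))_+ .
\]
The function $\ell_t(x)=\mathbf 1\{t\in\mathcal T_j\}(g_t(x))_+/\epsilon$ is convex on $\mathbb R^K$ and $\F_t$-measurable. Define
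\[
Z_t(\theta)=\int_{[-2,2]^K}\exp\Bigl(\ip\theta x-K\|x\|_1-\sum_{s\le t}\ell_s(x)\Bigr)dx,
\qquad
\phi_t(p)=\sup_{\theta\in\mathbb R^K}\{\ip\theta p-\ln Z_t(\theta)\}.
\]
This is a weighted form of the entropic barrier \cite{be}. Log-concave density updates were used for contextual search in \cite{pps}.

The point $M_{t-1}$ is interior to the cube, so the supremum defining $\phi_{t-1}(M_{t-1})$ is attained at an $\F_{t-1}$-measurable $\theta$. Let $\mu$ be the probability density proportional to the integrand of $Z_{t-1}(\theta)$. It is log-concave, and by first-order optimality its mean is $M_{t-1}$. If $t\in\mathcal T_j$, then $\ell_t\ge1$ on the halfspace $\{g_t\ge v_t\}$, which contains this mean. Gr\"unbaum's inequality gives
\[
Z_t(\theta)/Z_{t-1}(\theta)=\E_\mu\ee^{-\ell_t}\le1-\ee^{-1}(1-\ee^{-1})\le\ee^{-0.23}.
\]
If $t\notin\mathcal T_j$, then $Z_t=Z_{t-1}$. Using the same $\theta$ in the definition of $\phi_t$, we obtain
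\[
\phi_t(M_t)\ge\phi_{t-1}(M_{t-1})+\ip\theta{M_t-M_{t-1}}+0.23\cdot\mathbf 1\{t\in\mathcal T_j\}.
\]
The middle term has mean zero. Also $M_T=U$ and $\phi_0\ge-\ln Z_0(0)\ge K\ln(K/2)$. Thus
\begin{equation}\label{eq:philow}
\E\phi_T(U)\ge K\ln(K/2)+0.23\,\E|\mathcal T_j| .
\end{equation}

For an upper bound, let $\xi$ be uniform on $[-a,a]^K$ with $a=\epsilon/(3\sqrt K)\le1$. Then $U+\xi$ lies in the cube and $\E_\xi\|U+\xi\|_1\le1+Ka/2$. By symmetry, $\E_\xi\ip{e_t}\xi_+\le\frac12\sqrt{Ka^2/3}\le\epsilon/10$. Restrict the integral defining $Z_T(\theta)$ to $U+[-a,a]^K$ and apply Jensen's inequality. The terms in $\theta$ cancel, leaving
\[
\phi_T(U)\le-K\ln(2a)+K(1+Ka/2)+\sum_{t\in\mathcal T_j}\Bigl(\frac{(g_t(U))_+}\epsilon+\frac1{10}\Bigr).
\]
Combine this with \eqref{eq:philow} and $Ka=2^{1-j}/3$:
\[
\tfrac18\,\E|\mathcal T_j|\le K\Bigl(1+\frac{Ka}2+\ln\frac1{Ka}\Bigr)+\frac{\Sigma_j}\epsilon\le K(2+j)+\frac{\Sigma_j}\epsilon .
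\]
Since $v_t\le2\epsilon$ on $\mathcal T_j$, it follows that $\E\sum_{t\in\mathcal T_j}v_t\le32(2+j)2^{-j}\sqrt K+16\Sigma_j$.

\pfstep{Step 3: Sum over scales.}
The sets $\mathcal T_j$ partition the rounds with $0<v_t\le4/\sqrt K$. By Step 2, these rounds contribute at most $192\sqrt K+16\Sigma$ to $\E\sum_tv_t$. On the other rounds $v_t\le2(v_t-2/\sqrt K)_+$. By \eqref{eq:large} with $\epsilon=1/\sqrt K$, they contribute at most $376\sqrt K+12\Sigma$. Hence $\E\sum_tv_t\le570\sqrt K+28\Sigma$. The other branch of $B(\tau)$ follows from \eqref{eq:large} with $\epsilon=\tau/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:price}]
Rounds with $\omega_t=e_t=0$ contribute nothing to \eqref{eq:price}, so it suffices to treat $n=T$. There are finitely many sequences. A rule assigns a point of $\Delta_K$ to each of finitely many histories, so the rules form a compact convex set. The payoff
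\[
\sum_t\bigl[\ip{\omega_t}{q_t}+\lambda(g_t(q_t)-\tau)_+\bigr]-\min_{u\in\Delta_K}\sum_t\bigl[\ip{\omega_t}u+28\lambda(g_t(u))_+\bigr]
\]
is convex and piecewise linear in the rule. Minimizing its maximum over sequences is a finite linear program. By the minimax theorem, it suffices to find, for each distribution on sequences, a rule with expected payoff at most $R_0+\lambda B(\tau)$.

Fix such a distribution, and let $U$ be a minimizing $u$, chosen as a function of the sequence. Let $\F_{t-1}$ be generated by the sizes and errors available when $q_t$ is chosen, and let $\F_T$ be generated by the whole sequence. Play $q_t=M_{t-1}$. By Lemma~\ref{lem:mart}, it remains to show that $\E\sum_t\ip{\omega_t}{M_{t-1}-U}\le R_0$.

With visible sets, $\omega_t$ is $\F_{t-1}$-measurable and this expectation is zero. With hidden sets, $\omega_t$ is $\F_t$-measurable. By Pinsker's inequality, Cauchy--Schwarz and \eqref{eq:info}, the expectation is then
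\[
\E\sum_t\ip{\omega_t}{M_{t-1}-M_t}\le G\,\E\sum_t\sqrt{\KL(M_t\|M_{t-1})/2}\le G\sqrt{T\ln K/2}.\qedhere
\]
\end{proof}

\section{Proof of the upper bounds}\label{app:upper}

\begin{proof}[Proof of Theorems~\ref{thm:general}(a) and~\ref{thm:nested}(a)]
Fix $u\in\mathcal U_S$, and let $J$ be the number of completed epochs. The bound $\Exc_T\le T$ always holds.

\pfstep{Step 1: Size regret and the number of epochs.}
Let $\tilde\omega_t$ be the rounded sizes, and let $V_j$ be the last value of $V$ in epoch $j$ before any reset. Moving mass $\delta_j$ raises the size by at most $G\delta_j$ per round. In every case covered by the theorems, $R_0+G\delta_jT\le2^jR/3$. So \eqref{eq:price} gives
\[
\sum_{t\in\text{epoch }j}\ip{\tilde\omega_t}{p_t-u}\le R_0+G\delta_jT+\lambda_j(B_j-V_j)\le\tfrac23\,2^jR-\lambda_jV_j .
\]
In a completed epoch $V_j\ge4B_j$, and the right side is at most $-\frac232^jR$. The total over all epochs is therefore at most $\frac23R\,(2^J-(2^J-1))=\frac23R$. Rounding changes the regret by at most $R/3$. Hence $\Reg_T(u)\le R$.

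The completed epochs have total regret at least $-GT$, so $\frac23R(2^J-1)\le GT$. This gives
\[
2^J\le5/(2\rho),\qquad J+1\le3L .
\]
Each round adds at most one to $V$, so $V_j\le4B_j+1$ for every $j$.

\pfstep{Step 2: Arbitrary pools.}
Here $p_t=q_t$, and so
\begin{equation}\label{eq:exc-general}
\Exc_T\le\tau T+\sum_{j\le J}V_j\le\tau T+3L\bigl(4B(\tau)+112S+1\bigr).
\end{equation}
Note that $B(\tau)\ge1$, and let $x=KL/T$. If $x\le1$, then $\tau=0$ and $L\sqrt K=\sqrt{LTx}\le\sqrt{2LT\ln(1+x)}$, which gives the claim. If $x>1$ and $\tau=1$ in \eqref{eq:tau}, then $\mathcal E=T$. In the remaining case, $K\tau^2=x\ln(1+x)\le x^2$. Therefore
\[
LB(\tau)\le640\,L\ln(1+x)/\tau=640\,\tau T,\qquad \tau T=\sqrt{LT\ln(1+x)},
\]
and \eqref{eq:exc-general} gives the claim again.

\pfstep{Step 3: Nested pools.}
The experts that miss form an initial segment of the inclusion order. If all of them miss, then $g_t(p_t)=g_t(u)$, so such rounds contribute at most $S$ in total. On every other round $\ip{e_t}{p_t}=(\ip{e_t}{q_t}-\delta_j)_+$, and hence $(g_t(p_t))_+=(g_t(q_t)-\tau_j)_+$. By Step 1, $\tau_j=2^j\rho/3$ for $j\le J$. Thus
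\begin{equation}\label{eq:exc-nested}
\Exc_T\le S+\sum_{j=0}^J\bigl(4B(2^j\rho/3)+112S+1\bigr).
\end{equation}
For any $\tau>0$, the second branch of $B$ gives
\[
\sum_{i\ge0}B(2^i\tau)\le\frac{80}\tau\sum_{i\ge0}2^{-i}\bigl(4+\ln(1+K\tau^2)+2i\bigr)\le\frac C\tau\bigl(1+\ln(1+K\tau^2)\bigr).
\]
If $\rho>1/\sqrt K$, apply this with $\tau=\rho/3$. Otherwise, apply it from the first $j$ with $2^j\rho/3\ge1/\sqrt K$, which gives $C\sqrt K$. There are at most $1+\log_2(3/(\rho\sqrt K))$ earlier terms, each at most $570\sqrt K$. In both cases $\sum_jB(2^j\rho/3)\le C\Psi$, and \eqref{eq:exc-nested} gives $\Exc_T\le C(LS+\Psi)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:fast}}\label{app:fast}

\begin{proof}
Put $\kappa=8\tau$ and $\eta=\kappa/\lambda$, and let $y_1$ be uniform. Output $q_{t,i}\propto y_{t,i}\exp(-\eta\omega_{t,i})$. If $g_t(q_t)>\tau$, set $y_{t+1,i}\propto q_{t,i}\exp(-\kappa e_{t,i})$. Otherwise set $y_{t+1}=q_t$. By Jensen's inequality,
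\[
\KL(u\|y_t)-\KL(u\|q_t)=-\eta\ip{\omega_t}u+\ln\sum_iq_{t,i}\exp(\eta\omega_{t,i})\ge\eta\ip{\omega_t}{q_t-u}.
\]
When $g_t(q_t)>\tau$, Hoeffding's lemma gives
\[
\KL(u\|q_t)-\KL(u\|y_{t+1})\ge\kappa\ip{e_t}{q_t-u}-\kappa^2/8=\kappa\bigl(g_t(q_t)-\tau-g_t(u)\bigr).
\]
Sum over $t$, use $\KL(u\|y_1)\le\ln K$, and divide by $\eta$. This yields \eqref{eq:price} with $\ln K/(8\tau)$ in place of $B(\tau)$.

Make the same replacement in Algorithm~\ref{alg:epoch}. Step 1 of Appendix~\ref{app:upper} and the bounds \eqref{eq:exc-general} and \eqref{eq:exc-nested} remain valid. For arbitrary pools take $\tau=\min\{1,\sqrt{L\ln K/T}\}$ in \eqref{eq:exc-general}, using $\Exc_T\le T$ if $\tau=1$. For nested pools, \eqref{eq:exc-nested} is at most $3\rho^{-1}\ln K+3L(112S+1)+S$, and $L\le1/\rho$. The cost per round is that of sorting the sets.
\end{proof}

\section{Proof of the lower bounds}\label{app:lower}

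The adversary plays $m$ phases with geometrically growing sizes. Each phase must use a constant fraction of the experts without making the comparators of later phases infeasible. We achieve this with a set of \emph{core} experts, reused in every phase, and a \emph{register} that gives later comparators a small amount of slack. We write $p(A)=\sum_{i\in A}p_i$ and $\beta=\frac12\min\{\alpha,1-\alpha\}\le\frac14$.

\subsection{The expert pool}

Let $w,d,m$ be positive integers with
\begin{equation}\label{eq:fit}
200\,w\,2^d\le K,\qquad K\ge C_\alpha\ln^2(2m).
\end{equation}
Put
\[
n=wd,\quad\gamma=\frac1{8\sqrt w},\quad v=\beta\gamma,\quad D=\Bigl\lceil\frac{16}{\beta v}\Bigr\rceil,\quad b=\lceil6vD\rceil,\quad Q=\lceil8\ln(2m)\rceil .
\]
Then $1/D\le\beta v/16\le v/64$ and $6v\le b/D\le7v\le\beta$.

\paragraph{Register.}
The register experts are indexed by $\mathbb Z_D\times[Q]\times\{0,1\}$. Their number is $2DQ\le C\beta^{-2}\sqrt K\ln(2m)$, which is at most $K/2$ by \eqref{eq:fit}. By Hoeffding's inequality, a Hamming ball of radius $Q/4$ contains at most a fraction $\ee^{-Q/8}$ of $\{0,1\}^Q$. We can therefore greedily choose words $c_1,\dots,c_m$ at pairwise distance at least $Q/4$.

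Let $N_k=\{(s,q,c_k(q)):s\in\mathbb Z_D,\ q\in[Q]\}$, and let $O_k$ be the rest of the register. The uniform distribution $\nu_k$ on $N_k$ satisfies $\nu_k(O_{k'})\ge1/4$ for $k'\ne k$.

\paragraph{Core.}
The other experts form the core $\mathcal C$, with $|\mathcal C|\ge K/2$. We give them labels $h_i\in\{\pm1\}^n$ whose convex hull contains $[-\gamma,\gamma]^n$. Such polytopes are known \cite{lprt,ms}, and we include a short construction.

Let $W_1,\dots,W_N$ be independent and uniform on $\{\pm1\}^w$, with $N=100w$. Khintchine's inequality states that $\E|\ip{W_1}y|\ge\|y\|_2/\sqrt2$ \cite{szarek}. Symmetrization and contraction \cite{lt} give
\[
\E\sup_{\|y\|_2\le1}\Bigl(\E|\ip{W_1}y|-\frac1N\sum_{l=1}^N|\ip{W_l}y|\Bigr)\le\frac2N\,\E\Bigl\|\sum_{l=1}^NW_l\Bigr\|_2\le\frac15 .
\]
So some realization has $\frac1N\sum_l|\ip{W_l}y|\ge\|y\|_2/2\ge\gamma\|y\|_1$ for all $y\in\mathbb R^w$. Use as labels the $N2^d\le K/2$ vectors $(\sigma_1W_l,\dots,\sigma_dW_l)$ with $\sigma\in\{\pm1\}^d$, repeating labels as needed. For $y=(y_1,\dots,y_d)\in(\mathbb R^w)^d$,
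\[
\max_i\ip{h_i}y=\max_l\sum_{r=1}^d|\ip{W_l}{y_r}|\ge\gamma\|y\|_1 .
\]
This comparison of support functions proves the inclusion.

For $z\in[-1,1]^n$, choose a distribution $x_z$ on $\mathcal C$ with $\sum_ix_{z,i}h_i=\gamma z$. Our comparators are
\[
u_{k,z}=\beta x_z+(1-\beta)\nu_k .
\]

\paragraph{Error sets.}
A \emph{test} is a set $F\subseteq\mathcal C$ with a level $\theta$. The tests are $\emptyset$ with $\theta=0$, the whole core with $\theta=1$, and the sets $F_{j,\sigma}=\{i:h_i(j)=\sigma\}$ with $\theta=(1-\gamma)/2$, for $j\in[n]$ and $\sigma=\pm1$. Given a test, put
\[
\chi=\frac{\alpha-\beta\theta}{1-\beta}\in[\beta,1],\qquad a=\lfloor D\chi\rfloor\in[b,D].
\]
For $s\in\mathbb Z_D$, let $A_k(F,s)$ consist of $F$, the experts of $N_k$ with first coordinate in $s+\{1,\dots,a\}$, and the experts of $O_k$ with first coordinate in $s+\{1,\dots,a-b\}$.

\begin{lemma}\label{lem:pool}
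Let $\zeta=\beta/112$. The following hold for all $k$ and $z$.
\begin{enumerate}
\item[(i)] Every set $A=A_k(F,s)$ satisfies $\alpha+\psi-v/64\le u_{k,z}(A)\le\alpha+\psi$. Here $\psi=0$ for the tests $\emptyset$ and $\mathcal C$, and $\psi=v(1+\sigma z_j)/2$ for the test $F_{j,\sigma}$.
\item[(ii)] Every set $A=A_{k'}(F,s)$ with $k'\ne k$ satisfies $\alpha-8v\le u_{k,z}(A)\le\alpha$.
\item[(iii)] Let $j\in[n]$ and $p\in\Delta_K$ with $p(O_k)\le\zeta$. Then $p(A_k(F,s))\ge\alpha+\beta v/8$ for some $s$ and some test $F\in\{\emptyset,\mathcal C,F_{j,1},F_{j,-1}\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $u_{k,z}(A_k(F,s))=\beta x_z(F)+(1-\beta)a/D$ and $\beta(x_z(F)-\theta)=\psi$. Since $\chi-1/D\le a/D\le\chi$, this gives (i). Replacing $A_k$ by $A_{k'}$ lowers the mass by $(1-\beta)\nu_k(O_{k'})\,b/D\in[v,7v]$. As $0\le\psi\le v$, (ii) follows.

For (iii), put $y=p(\mathcal C)$ and $\eta=(y-\beta)/(1-\beta)$. A direct calculation gives $y\theta+(1-y)\chi=\alpha+\eta(\theta-\alpha)$. Since $1/D+7v\zeta\le\beta v/8$, the average of $p(A_k(F,s))$ over $s$ is
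\[
p(F)+(1-y)\frac aD-p(O_k)\frac bD\ \ge\ \alpha+\bigl[p(F)-y\theta+\eta(\theta-\alpha)\bigr]-\frac{\beta v}8 .
\]
It suffices to make the bracket at least $\beta v/4$. For $F=\emptyset$ and $F=\mathcal C$ it equals $-\alpha\eta$ and $(1-\alpha)\eta$, respectively. If $|\eta|\ge v/8$, one of these is large enough. Otherwise $y\ge\beta/2$. Choose $\sigma$ with $p(F_{j,\sigma})\ge y/2$. The bracket is then at least $y\gamma/2-|\eta|\ge v/8\ge\beta v/4$.
\end{proof}

In the two proofs below, to \emph{stop} means that on all remaining rounds every expert outputs the same set, which contains the response. Such rounds add no regret and no excess miscoverage. The adversary always stops after its last phase. We take $C_\alpha$ large enough that $K\ge400$.

\subsection{Proof of Theorem~\ref{thm:general}(b)}

\begin{proof}
Take $\mathcal Y=[0,1]^K$, with size equal to $2G$ times volume, and $C_{t,i}=\{y:y_i\le\omega_{t,i}/(2G)\}$. The response $Y_t=e_t$ produces any desired error vector $e_t$. The adversary may thus choose $e_t$ after seeing $p_t$.

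Put
\[
\Lambda=1+\frac4\zeta,\qquad m=\Bigl\lfloor\min\Bigl\{\frac T2,\ \frac{\ln(1/\rho)}{\ln(2\Lambda)}\Bigr\}\Bigr\rfloor,\qquad\ell=\lfloor T/m\rfloor .
\]
For $\rho\le1/(2\Lambda)$ we have $1\le m\le L$, $m\gtrsim\min\{T,L\}$, $\ell\ge2$ and $\ell\ge T/(2m)\ge T2^{-m}$.

\pfstep{Step 1: The adversary.}
Fix $w,d$ satisfying \eqref{eq:fit} with $n\le\ell/2$. Phase $k\in[m]$ has $\ell$ rounds. During it, the experts in $O_k$ have size $G\Lambda^{k-m}$ and the others have size zero.

Suppose that $j-1<n$ challenges have been issued so far in the phase and that $p_t(O_k)\le\zeta$. The adversary then issues challenge $j$: it takes $e_t$ to be the indicator of the set given by Lemma~\ref{lem:pool}(iii) for coordinate $j$. On all other rounds $e_t=0$. Each challenge adds at least $\beta v/8$ to $\Exc_T$.

At the end of phase $k$, set $z_j=-\sigma$ if challenge $j$ of that phase used $F_{j,\sigma}$, and $z_j=0$ otherwise. By parts (i) and (ii) of the lemma, $u_{k,z}$ satisfies every constraint so far. Taking $k=m$ shows that the whole sequence satisfies Assumption B$_0$.

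\pfstep{Step 2: All challenges are issued.}
Suppose that phase $k$ has fewer than $n$ challenges. Then $p_t(O_k)>\zeta$ on at least $\ell/2$ of its rounds. Stop after this phase. The comparator $u_{k,z}$ has size zero in phase $k$, and size at most $G\Lambda^{k'-m}$ on each round of phase $k'<k$. Hence
\[
\Reg_T(u_{k,z})\ge G\ell\Lambda^{k-m}\Bigl(\frac\zeta2-\frac1{\Lambda-1}\Bigr)=G\ell\Lambda^{k-m}\frac\zeta4>G\ell\Lambda^{-m}\ge GT(2\Lambda)^{-m}\ge R .
\]
This is a contradiction. Therefore $\Exc_T\ge mn\beta v/8\gtrsim m\sqrt{nd}$.

\pfstep{Step 3: Choice of parameters.}
Take
\[
n_0=\lfloor\min\{\ell/2,K/400\}\rfloor,\qquad d=\min\bigl\{n_0,\lfloor\log_2(K/(200n_0))\rfloor\bigr\},\qquad w=\lfloor n_0/d\rfloor .
\]
These are positive integers, \eqref{eq:fit} holds, and $n_0/2\le n\le n_0\le\ell/2$. If $\ell\le K$, then $n\gtrsim\ell$ and $d\gtrsim\min\{\ell,\ln(1+K/\ell)\}$. If $\ell>K$, then $n\gtrsim K\ge\ell\ln(1+K/\ell)$. In both cases
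\[
\Exc_T\gtrsim m\min\bigl\{\ell,\sqrt{\ell\ln(1+K/\ell)}\bigr\}\gtrsim\min\bigl\{T,\sqrt{mT\ln(1+Km/T)}\bigr\}.
\]
If $L\le T$, then $m\gtrsim L$, and we may replace $m$ by $L$ at the cost of a factor $c_\alpha$. If $L>T$, then $m\gtrsim T$ and the right side is already $\gtrsim T$. This proves the claim for $S<1$, because the resulting bound is $\gtrsim\min\{T,L\}$.

\pfstep{Step 4: The budget term.}
Let $S\ge1$. Run the same adversary with $w=d=1$, but allow $n'=\lfloor\min\{S,\ell/2\}\rfloor$ challenges per phase, all on coordinate $1$. The comparator $u_{k,0}$ satisfies the constraints of the other phases. It violates each challenge of phase $k$ by at most one, so it lies in $\mathcal U_S$. Step 2 applies with $n'$ in place of $n$ and gives $\Exc_T\gtrsim mn'\gtrsim\min\{T,LS\}$. The worse of the two sequences has $\Exc_T\gtrsim\mathcal E$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nested}(b)}

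\begin{proof}
Fix $w,d,m$ satisfying \eqref{eq:fit} and
\begin{equation}\label{eq:nestpar}
200^m\le v/\rho,\qquad mn\le T .
\end{equation}
Put $\ell=\lfloor T/(mn)\rfloor$, so that $n\ell\ge T/(2m)\ge T2^{-m}$, and put $G_k=100^{k-m}G$.

\pfstep{Step 1: The adversary.}
Phase $k\in[m]$ consists of $n$ blocks of $\ell$ rounds. In block $j$, let $A=A_k(F_{j,1},0)$. The experts in $A$ output $\{0\}$ and the others output $[-G_k/2,G_k/2]$. Call a round a \emph{hit} if $p_t(A)>\alpha+v/4$. On a hit the response is $G_k/2$, so $e_t=\mathbf 1_A$. Otherwise the response is $0$, so $e_t=0$. By Lemma~\ref{lem:pool}, the comparator $u_{m,z}$ with $z=(-1,\dots,-1)$ is feasible on all rounds.

On each round of the block, every $u\in\Delta_K$ satisfies
\begin{equation}\label{eq:round}
\ip{\omega_t}{p_t-u}=G_k\bigl(u(A)-p_t(A)\bigr)\ge G_k\bigl(u(A)-\alpha-v/4-(g_t(p_t))_+\bigr).
\end{equation}

\pfstep{Step 2: Each phase forces miscoverage.}
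Let $E_k$ be the excess miscoverage in phase $k$, and let $\bar E_k=\sum_{k'\le k}100^{k'-k}E_{k'}$. We claim that $\bar E_k\ge nv/16$.

Suppose not. Each hit costs more than $v/4$, so phase $k$ has fewer than $n/4$ hits. Put $z_j=-1$ if block $j$ of phase $k$ contains a hit, and $z_j=1$ otherwise. Stop after phase $k$. By parts (i) and (ii) of Lemma~\ref{lem:pool}, $u_{k,z}$ is feasible. Summing \eqref{eq:round} and using the lower bounds in (i) and (ii) gives
\begin{equation}\label{eq:nestreg}
\frac{\Reg_T(u_{k,z})}{G_k}\ge n\ell v\Bigl(\frac34-\frac1{64}-\frac14-\frac{8+1/4}{99}\Bigr)-\bar E_k\ge\frac{n\ell v}4 .
\end{equation}
By \eqref{eq:nestpar}, the regret is then at least $25\,GTv\,200^{-m}>R$. This contradiction proves the claim. Summing over $k$,
\[
\Exc_T\ge\tfrac{99}{100}\sum_{k=1}^m\bar E_k\gtrsim mnv\gtrsim md\sqrt w .
\]

\pfstep{Step 3: Choice of parameters.}
Let $c=\beta/1600$ and assume $\rho\le c$. Take
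\[
w=\lfloor\min\{K/400,\ c^2/\rho^2\}\rfloor,\qquad d=\lfloor\log_2(K/(200w))\rfloor,\qquad m=\lfloor\log_{200}(v/\rho)\rfloor .
\]
These are positive integers with $m\le L$, and \eqref{eq:fit} holds. We have $mn\le KL$, and also $mn\le(v/\rho)^2wd\le\rho^{-2}\ln K$. The hypothesis of the theorem says that one of these two bounds is at most $T$, so \eqref{eq:nestpar} holds. Finally,
\[
\sqrt w\gtrsim\min\{\sqrt K,1/\rho\},\qquad d\gtrsim\max\{1,\ln(\ee K\rho^2)\},\qquad m\gtrsim\max\bigl\{1,\ln\bigl(\ee/(\rho\sqrt K)\bigr)\bigr\}.
\]
Hence $\Exc_T\gtrsim\Psi$.

\pfstep{Step 4: The budget term.}
Now take $w=d=1$ and $m=\lfloor\log_{200}(v/\rho)\rfloor\gtrsim L$. Conditions \eqref{eq:fit} and \eqref{eq:nestpar} hold as in Step 3. Suppose that $\bar E_k<\min\{S,\ell\}\,v/16$ for some $k$, and stop after phase $k$. That phase has at most $S/4$ hits, so $u_{k,1}\in\mathcal U_S$. The computation \eqref{eq:nestreg} holds for this comparator and gives the same contradiction. Therefore $\Exc_T\gtrsim m\min\{S,\ell\}\gtrsim\min\{LS,T\}$. Together with Step 3, this proves the theorem.
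\end{proof}

\end{document}
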